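# A One-Queue Proof and a Correction of the Dynamic Regret Bound for Primal-Dual Online Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The Primal-Dual Online Algorithm (PDOA) of Zhou et al. (2021) prices resources for online matching by averaging gradient descent experts. Its main theorem asserts a regret of $O(K\sqrt{T(1+P_T)})$, for $K$ resources, $T$ users and path-length $P_T$. The regret is split into a max-min term, which is said to be eliminated, and a dynamic regret of the prices. In this paper, we give a short proof that the price regret obeys the stated bound with the stated constants, and in fact a smaller one. The proof rests on the fact that all experts are multiples of one queue, so no step size has to be matched to $P_T$. The max-min term, however, cannot be eliminated. Against the offline optimum the theorem is false: we give an instance with $P_T\le1$ and regret $\Theta(T/\log^2T)$. We prove that the stated bound does hold against the best evenly paced allocation, and in expectation against the offline optimum for i.i.d. users.

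## Introduction

In the online matching problem, $T$ users arrive in turn and each must at once be assigned an item. An assignment earns a reward and draws on $K$ limited resources. Primal-dual methods charge a price for each resource and pick the item with the best net reward. To cope with changing environments, Zhou et al. (2021) proposed PDOA, which runs online gradient descent (OGD) on the prices with many step sizes and averages the results with exponential weights. Their Theorem 1 bounds its regret by an explicit quantity $U(P_T)$, recalled in (4).

The simplest route we know to a bound of this form is the analysis of Ader (Zhang, Lu, and Zhou 2018), on which PDOA is modeled. It proves a dynamic regret bound for every expert and a regret bound for the average against every expert. It then optimizes the step size as a function of $P_T$, shows that the grid covers the optimizer, and pays for the rounding and for the prior weight of the chosen expert.

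For PDOA much less is needed, although the statement itself has to be repaired. Our contributions are as follows:

- We show that PDOA is described by one queue and one scalar (Proposition 1).
- We bound its price regret by $U(P_T)$ for every comparator sequence (Theorem 1). The proof is one Taylor expansion and two telescoping sums. It has no per-expert regret bounds and no step-size selection, and it invokes no outside result. It gives the sharper order $O(K\sqrt T+\sqrt K P_T)$.
- We deduce the matching guarantee, with the original constants, in three corrected forms (Corollary 1).
- We show that the original statement, against the offline optimum for arbitrary arrivals, is false (Theorem 2). We therefore do not prove it in that form, and no proof of it exists.

## Related Works

**Online Matching** The model, the algorithm and the regret decomposition are those of Zhou et al. (2021), who credit the idea of the decomposition to Rivera, Wang, and Xu (2018). The appendix containing their proof was not available to us, so our comments concern the statements in their main text.

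Sublinear regret against the offline optimum is known to be impossible under adversarial arrivals (Balseiro and Gur 2019). This does not by itself refute a bound involving $P_T$, which depends on the learner's decisions and can be linear in $T$. Our counterexample keeps it bounded. The paced benchmark we use is the uniform case of the spending-plan benchmark of Stradi et al. (2025). The weak duality argument in Corollary 1(c) and the stopping-time argument in Remark 2 are standard; see Balseiro, Lu, and Mirrokni (2023).

**Online Convex Optimization** Path-length bounds go back to Zinkevich (2003). The bound $U$ is that of Theorem 3 in Zhang, Lu, and Zhou (2018), up to the rounding of an index. Recent simplifications of dynamic regret analysis (Wang et al. 2026; Yu and Zhao 2026) concern other algorithms.

Our elementary steps are classical. The correspondence between dual prices and queues, and the quadratic drift inequality, come from network optimization (Huang and Neely 2009; Neely 2014). Summation by parts appears in the OGD analyses cited above. The logarithmic potential and its variance bound are the usual tools for exponential weights (Cesa-Bianchi and Lugosi 2006). What we add is the reduction of the whole ensemble to one queue, after which only the smallest and largest step sizes matter.

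## Preliminaries

User $t$ arrives with rewards $r_t\in\mathbb R^M$ and a consumption matrix $C_t\in\mathbb R^{M\times K}$. One of the $M$ items is a null item, with no reward and no consumption. The budget is $B\in\mathbb R^K$, and $b=B/T$. The learner chooses one-hot vectors $\hat x_t$ and earns

$$R=\sum_{t=1}^T r_t^\top\hat x_t\;\mathbb I\Big[\sum_{s\le t}C_s^\top\hat x_s\le B\Big].\tag{1}$$

The *offline optimum* $R^*$ is the maximum of $\sum_t r_t^\top x_t$ over probability vectors $x_1,\dots,x_T$ with $\sum_tC_t^\top x_t\le B$. The *paced optimum* $R^\circ$ is the same maximum under the constraints $C_t^\top x_t\le b$ for every $t$.

Given a price $\hat\lambda_t\ge0$, a primal-dual learner takes $\hat x_t$ to maximize $L_t(\cdot,\hat\lambda_t)$, where

$$L_t(x,\lambda)=r_t^\top x+\lambda^\top(b-C_t^\top x).\tag{2}$$

By linearity, $\hat x_t$ is also a maximizer among probability vectors. We write

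$$g_t=b-C_t^\top\hat x_t,\qquad \hat L=\sum_{t=1}^TL_t(\hat x_t,\hat\lambda_t).$$

Norms are Euclidean, and $(\cdot)_+$ is the coordinatewise positive part. A comparator sequence $u=(u_1,\dots,u_T)$ has path-length $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$. The *price regret* against it is

$$\mathrm{Reg}(u)=\hat L-\sum_{t=1}^TL_t(\hat x_t,u_t)=\sum_{t=1}^Tg_t^\top(\hat\lambda_t-u_t).$$

## The Proposed Analysis

### Assumptions

We use the assumptions of Zhou et al. (2021), made explicit as follows.

**Assumption 1.** Rewards lie in $[0,\bar r]$, consumptions in $[0,\bar c]$, and the entries of $b$ in $[\underline b,\bar b]$, where $0<\underline b\le\bar c$.

**Assumption 2.** All dual prices lie in $[0,\bar\lambda]^K$. This covers the comparators and every price that PDOA computes, including those of its experts.

The source writes this as $\|\lambda\|_\infty\le\bar\lambda$ without qualification. Proposition 2 shows that it must include the experts.

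The source's comparators are $\lambda_t^*\in\arg\min\{g_t^\top\lambda:0\le\lambda\le\lambda_t^{\max}\}$. Here $\lambda_t^{\max}\in[0,\bar\lambda]^K$ is defined in words, as a bound on the reward obtainable from an extra unit of each resource in round $t$. To state this precisely, let $v_t=(-g_t)_+$ be the overspend in round $t$, and let $B^{(t)}=B+v_1+\dots+v_t$.

**Assumption 3.** With the decisions held fixed, raising the budget in (1) from $B^{(t-1)}$ to $B^{(t)}$ raises the reward by at most $v_t^\top\lambda_t^{\max}$.

This holds automatically when the budget is never exceeded. Theorem 1 does not use it, and Remark 2 removes it from Corollary 1 at an additive cost independent of $T$.

Define

$$D=\bar\lambda\sqrt K,\qquad G=\sqrt K\max\{\bar b,\bar c-\underline b\},\qquad c=\bar r+\bar\lambda(\bar b-\underline b+\bar c)K.\tag{3}$$

Then $\|g_t\|\le G$ and $GD\le c$. Vectors in $[0,\bar\lambda]^K$, and their differences, have norm at most $D$. In this notation, the right-hand side of the source's Theorem 1 is

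$$U(P_T)=\sqrt{\frac T8}\Big[3G\sqrt{7D^2+4DP_T}+c\big(1+2\ln(k+1)\big)\Big],\tag{4}$$

where $k=\big\lceil\frac12\log_2\big(1+\frac{4P_T}{7D}\big)\big\rceil$. That theorem asserts $R^*-R\le U(P_T)$, with $P_T$ the path-length of $\lambda^*$.

### Motivations

Under the budget $B^{(T)}$, every indicator in (1) equals one. Also $g_t^\top\lambda_t^*=-v_t^\top\lambda_t^{\max}$. Summing Assumption 3 over $t$ therefore gives

$$\sum_tr_t^\top\hat x_t-R\le-\sum_tg_t^\top\lambda_t^*.$$

This is inequality (9) of the source, and it is the only consequence of Assumption 3 that we need. Adding $\sum_t g_t^\top\hat\lambda_t$ to both sides gives

$$\hat L-R\le\mathrm{Reg}(\lambda^*).\tag{5}$$

Thus $R^*-R\le\Delta+\mathrm{Reg}(\lambda^*)$, where $\Delta=R^*-\hat L$ is the max-min term.

The source regards $\Delta$ as eliminated by the choice of $\hat x_t$. But comparison with an offline solution $x^*$ gives only

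$$\Delta\le\sum_t\hat\lambda_t^\top(C_t^\top x_t^*-b).$$

Feasibility of $x^*$ makes this sum nonpositive if the price is constant. If the price varies, it need not be. We therefore bound the price regret first, and then identify benchmarks that $\hat L$ does dominate.

### Primal-Dual Online Algorithm

PDOA has $N=\lceil\frac12\log_2(1+4T/7)\rceil$ experts and parameters

$$\eta_i=2^{i-1}\frac DG\sqrt{\frac7{2T}},\qquad w_1^i=\frac{N+1}{N\,i(i+1)},\qquad\frac1\beta=c\sqrt{\frac T8}.$$

The initial weights $w_1^i$ sum to one, and $w_1^1\ge\frac12$. Since $2^N>\sqrt{4T/7}$,

$$\eta_N>\frac{D}{\sqrt2\,G}.\tag{6}$$

**Expert-Algorithm** Expert $i$ starts at $\hat\lambda_1^i=0$ and sets $\hat\lambda_{t+1}^i=(\hat\lambda_t^i-\eta_ig_t)_+$ for $t=1,\dots,T$.

**Meta-Algorithm** The price used in round $t$ is $\hat\lambda_t=\sum_iw_t^i\hat\lambda_t^i$. The weights are updated by $w_{t+1}^i\propto w_t^i\exp\big(-\beta g_t^\top(\hat\lambda_t^i-\hat\lambda_t)\big)$ and normalized to sum to one.

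We define a queue, a scalar and a function of one variable:

$$q_1=0,\quad q_{t+1}=(q_t-g_t)_+,\qquad S_t=\sum_{s\le t}g_s^\top q_s,\qquad F(z)=-\frac1\beta\ln\sum_iw_1^ie^{-\beta\eta_iz}.$$

**Proposition 1.** *For all $t$ and $i$,*

$$\hat\lambda_t^i=\eta_iq_t,\qquad w_t^i\propto w_1^ie^{-\beta\eta_iS_{t-1}},\qquad\hat\lambda_t=F'(S_{t-1})\,q_t.$$

*Proof.* The first identity follows by induction from $(\eta y)_+=\eta\,y_+$. The second follows because the factor $\exp(\beta g_t^\top\hat\lambda_t)$ is common to all experts. For the third, $F'(z)$ is the mean of $\eta_i$ under weights proportional to $w_1^ie^{-\beta\eta_iz}$. □

**Theorem 1.** *Under Assumptions 1 and 2, for all $u_1,\dots,u_T\in[0,\bar\lambda]^K$ with path-length $P_T$, PDOA satisfies*

$$\mathrm{Reg}(u)\le\sqrt{\frac T8}\Big[(1+\sqrt7)GD+c\ln2\Big]+\sqrt2\,G(D+P_T)\le U(P_T).\tag{7}$$

*Proof.* The last expert's price is $\eta_Nq_t$. By Assumption 2 and (6),

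$$\eta_N\|q_t\|\le D\quad\text{and}\quad\|q_t\|\le\sqrt2\,G\qquad(t\le T+1).\tag{8}$$

*The learner's sum.* The quantity $-F''/\beta$ is the variance of a variable with values in $[0,\eta_N]$, so $F''\ge-\beta\eta_N^2/4$. We have $S_t-S_{t-1}=g_t^\top q_t$, and $\eta_N|g_t^\top q_t|\le GD$ by (8). Taylor's theorem gives

$$g_t^\top\hat\lambda_t=F'(S_{t-1})(S_t-S_{t-1})\le F(S_t)-F(S_{t-1})+\frac{\beta G^2D^2}8.$$

Now $F(S_0)=F(0)=0$. Keeping only the term $i=1$ in $F$ gives $F(S_T)\le\eta_1S_T+(\ln2)/\beta$. Summing the inequalities $\|q_{t+1}\|^2\le\|q_t\|^2-2g_t^\top q_t+G^2$ gives $S_T\le TG^2/2$. Hence, using $GD\le c$,

$$\sum_tg_t^\top\hat\lambda_t\le\frac{\eta_1TG^2}2+\frac{\ln2}\beta+\frac{\beta TG^2D^2}8\le\sqrt{\frac T8}\Big[\sqrt7\,GD+c\ln2+GD\Big].$$

*The comparator's sum.* Since $-g_t\le q_{t+1}-q_t$ and $u_t\ge0$, summation by parts and (8) give

$$-\sum_tg_t^\top u_t\le u_T^\top q_{T+1}+\sum_{t=2}^T(u_{t-1}-u_t)^\top q_t\le\sqrt2\,G(D+P_T).$$

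Adding the two sums proves the first inequality in (7).

*The constants.* Put $p=P_T/D$. Since $1+p\le T$, we have $\sqrt2\,G(D+P_T)\le\sqrt{T/8}\cdot4GD\sqrt{1+p}$. By $1+\sqrt7\le\sqrt{15}$ and Cauchy–Schwarz,

$$1+\sqrt7+4\sqrt{1+p}\le\sqrt5\cdot\sqrt3+2\sqrt{4+4p}\le3\sqrt{7+4p}.$$

Together with $\ln2\le1$ and $k\ge0$, this proves the second inequality. □

**Corollary 1.** *Under Assumptions 1–3, with $P_T$ the path-length of $\lambda^*$:*

*(a) $R^*-R\le U(P_T)+\Delta$ for every arrival sequence.*

*(b) $R^\circ-R\le U(P_T)$ for every arrival sequence.*

*(c) $\mathbb E[R^*-R]\le\mathbb E[U(P_T)]$ if the users are i.i.d. and the assumptions hold almost surely.*

*Proof.* By (5) and Theorem 1, $\hat L-R\le U(P_T)$. This is (a).

If $C_t^\top x_t\le b$, then $r_t^\top x_t\le L_t(x_t,\hat\lambda_t)\le L_t(\hat x_t,\hat\lambda_t)$. So $R^\circ\le\hat L$, which gives (b).

For (c), let $\phi(\lambda)=\mathbb E\max_xL_1(x,\lambda)$. Every fixed $\lambda\ge0$ satisfies $R^*\le\sum_t\max_xL_t(x,\lambda)$, and $\hat\lambda_t$ is independent of user $t$. Hence

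$$\mathbb ER^*\le T\inf_{\lambda\ge0}\phi(\lambda)\le\sum_t\mathbb E\phi(\hat\lambda_t)=\mathbb E\hat L.\qquad\square$$

**Remark 1** PDOA assumes an upper bound on its prices but does not enforce one. By (8), this is a strong restriction on the run. It is what allows such a short proof, and it is why (7) does not contradict the $\Omega(\sqrt{T(1+P_T)})$ lower bound of Zhang, Lu, and Zhou (2018) for unrestricted losses. Capping each expert at $\bar\lambda$ gives a different algorithm, essentially Ader, which our proof does not cover.

**Remark 2** Assumption 3 can be dropped. Suppose the budget is first exceeded in round $\tau$, on resource $j$. Then

$$\sqrt2\,G\ge q_{\tau+1,j}\ge-\sum_{t\le\tau}g_{tj}>(T-\tau)b_j.$$

So (1) forfeits the reward of at most $1+\sqrt2G/\underline b$ rounds. Theorem 1 with $u=0$ now gives

$$\hat L-R\le U(0)+\bar r\big(1+\sqrt2G/\underline b\big)=O(K\sqrt T).$$

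All three parts of Corollary 1 hold under Assumptions 1 and 2 alone with this quantity in place of $U(P_T)$.

## Counterexamples

### Settings

Both examples have $K=1$, $B=T\ge4$, $\underline b=\bar b=\bar r=\bar\lambda=1$ and $\bar c=2$. Thus $G=D=1$, $c=3$ and $\beta=\frac13\sqrt{8/T}<1$. From (6) and $2^{N-1}<\sqrt{1+4T/7}$,

$$1/\sqrt2<\eta_N<\sqrt{2+7/(2T)}<\sqrt3.$$

Also $w_1^i\le1/i^2$, with equality for $i=N$. We call a user *empty* if all of its rewards and consumptions are zero.

### Results

The first example shows that $\Delta$ cannot be omitted from Corollary 1(a).

**Theorem 2.** *For every even $T\ge4$ there is an instance such that, for any choice of $\lambda_t^{\max}\in[0,1]$, Assumptions 1–3 hold, the sequence $\lambda^*$ has $P_T\le1$, and PDOA has*

$$R^*-R=\frac{T-2}{32N^2}=\Theta\Big(\frac T{\log^2T}\Big),\qquad\text{whereas}\qquad U(P_T)<7\sqrt T.$$

*Proof.* Let $\delta=1/(16N^2)$. The last $T/2$ users are empty. Each of the first $T/2$ users has the following items besides the null item.

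| Item | Reward | Consumption |
|---|---|---|
| large | $1$ | $3/2$ |
| small | $1-\delta$ | $1-1/(2T)$ |

Taking every large item consumes $3T/4\le B$, so $R^*=T/2$.

In round 1 the price is zero, so PDOA takes the large item. This gives $q_2=1/2$ and $S_1=0$. We claim that it takes the small item in each round $t=2,\dots,T/2$. If this holds before round $t$, then

$$q_t=\frac12-\frac{t-2}{2T}\in\Big[\frac14,\frac12\Big],\qquad0\le S_{t-1}\le\frac T2\cdot\frac1{2T}\cdot\frac12=\frac18.$$

The normalizing sum of the weights in Proposition 1 is then at most one, so $w_t^N\ge e^{-1/4}/N^2\ge3/(4N^2)$. Therefore

$$2\delta=\frac1{8N^2}<\frac3{4N^2}\cdot\frac1{\sqrt2}\cdot\frac14\le w_t^N\eta_Nq_t\le\hat\lambda_t\le\eta_Nq_t<\frac{\sqrt3}2<1-\delta.$$

Compared with the large item, the small item saves more than half a unit of resource and loses $\delta$ in reward. Since $\hat\lambda_t>2\delta$, it is strictly preferred. Since $\hat\lambda_t<1-\delta$, it is also strictly preferred to the null item. This proves the claim.

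The queue never exceeds $1/2$, so every expert's price stays below $1$ and Assumption 2 holds. The budget is never exceeded, so Assumption 3 holds and $R=T/2-\delta(T/2-1)$.

Finally, $g_t>0$ for all $t\ge2$, which forces $\lambda_t^*=0$ in those rounds. Hence $P_T\le1$ and

$$U(P_T)\le3\sqrt{T/8}\,\big(\sqrt{11}+1+2\ln2\big)<7\sqrt T.\qquad\square$$

For instance, $T=10^{10}$ gives $N=17$, a regret above $10^6$, and a claimed bound below $7\cdot10^5$. Capping the experts at $\bar\lambda$ would not help, since the cap is never reached. Nor would measuring $P_T$ along the optimal dual price of the offline problem, which is the constant zero.

The second example shows that Theorem 1 fails if Assumption 2 is not applied to the experts.

**Proposition 2.** *For all large $T$ divisible by $64$, there is an instance satisfying Assumptions 1 and 3 in which $\hat\lambda_t,\lambda_t^*\in[0,1]$ for all $t$, but $\mathrm{Reg}(\lambda^*)>U(P_T)$.*

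*Proof.* Alternate blocks of 32 nonempty users with blocks of 32 empty users, starting with the former. A nonempty user has one non-null item, with reward $1$ and consumption $2$. Take $\lambda_t^{\max}=1$.

Suppose PDOA has accepted every such item before round $t$. Then $g_s=\pm1$ and $q_{s+1}=q_s-g_s\in[0,32]$ for $s<t$. Squaring and summing gives $2S_{t-1}=t-1-q_t^2\ge-1024$. Since $F'$ is positive and nonincreasing,

$$\hat\lambda_t\le32F'(-512)\le32e^{1024\beta}F'(0)\le64e^{1024\beta}\sum_{i=1}^N\frac{2^{i-N}}{i^2}=:\varepsilon_T.$$

As $T\to\infty$ we have $\varepsilon_T\to0$. Once $\varepsilon_T<1/2$, induction shows that every offered item is accepted. The total consumption is $T$, so the budget is never exceeded.

Now $\lambda_t^*$ equals $1$ for nonempty users and $0$ for empty ones. Thus $P_T\le T/32$ and $\mathrm{Reg}(\lambda^*)\ge T/2-\varepsilon_TT$, while $U(T/32)=3T/8+o(T)$. □

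## Conclusion

The experts of PDOA are rescalings of a single queue. This gives a short proof that its price regret satisfies the bound of Zhou et al. (2021), with their constants and without tuning a step size to the path-length. The bound carries over to matching regret against the paced optimum, and in expectation against the offline optimum for i.i.d. users. Against the offline optimum under arbitrary arrivals it is false unless the max-min term is retained.
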